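# A Short Convergence Proof for the ℓ₁-Laplace Robust Kalman Smoother

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the convergence theorem for the iterated ℓ₁-Laplace Kalman smoother of Aravkin, Bell, Burke, and Pillonetto. We assume that the covariances are positive definite and that the model functions are differentiable, with derivatives that are continuous on the initial level set of the objective. With termination tolerance zero, the smoother then either stops at a stationary point, or produces bounded iterates and search directions with predicted decreases tending to zero and all cluster points stationary. The proof uses the state recursion to obtain a compact set, and covers that set by open sets on each of which a fixed step size is acceptable. It needs no mean value theorem, no modulus of continuity, and no analysis of rejected steps. It also shows that the third alternative in the original theorem, divergence of the search directions, never occurs.**

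***Index Terms*—Convex composite optimization, Gauss–Newton method, Kalman smoothing, line search, robust statistics.**

## I. Introduction

A Kalman smoother estimates the states $x_1,\ldots,x_N$ from the measurements $z_1,\ldots,z_N$ in the model

$$
\begin{aligned} x_k &= g_k(x_{k-1})+w_k\\ z_k &= h_k(x_k)+v_k \end{aligned}\qquad k=1,\ldots,N. \tag{1}
$$

When the noise vectors $w_k$ and $v_k$ are Gaussian, the maximum *a posteriori* (MAP) estimate solves a nonlinear least squares problem, and the iterated smoother is a Gauss–Newton method [4]. To guard against outliers, Aravkin, Bell, Burke, and Pillonetto [1] give $v_k$ an ℓ₁-Laplace density. They minimize the resulting nonsmooth objective by a Gauss–Newton method with a backtracking line search. Their convergence theorem [1, Theorem 5.1] is the subject of this paper.

The difficult part of that theorem is that the decrease predicted by the linearized model tends to zero. In [1] this is taken from Burke's general theory of convex composite descent methods [5, Theorem 2.4]. The most direct proof we know of was given later by Aravkin, Burke, and Pillonetto [3, Theorem 5.1], in a setting that also covers Student's t smoothers. It examines the last step rejected by the line search and bounds the linearization error uniformly over an enlargement of the level set. Related results assume twice continuously differentiable data and a regularized subproblem [2], a Lipschitz derivative [6], or a uniform bound on the model error [8], [9].

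Our proof does not estimate the linearization error uniformly. For a fixed step size, the strict form of the line search test is an open condition on the pair (point, direction). Every pair with a negative predicted change satisfies it for some step size. The pairs with predicted decrease at least $\delta>0$ form a compact set, so finitely many step sizes serve for all of them. Each iteration at such a pair therefore lowers the objective by a fixed amount, which can happen only finitely often.

The ingredients have precedents. Convergence arguments based on a decrease that is uniform near each nonstationary point are due to Polak [10]. Fliege and Svaiter [7] hold a trial step fixed while passing to the limit in the line search test for multicriteria steepest descent. The state recursion is used to bound the level set in [3, Corollary 5.3], and injectivity of the Jacobian is noted in [2]. Our final passage to the limit is the one in [1]. The contribution here is the combination of these ideas in one covering argument on the set of pairs, which replaces the appeal to [5].

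Section II defines the objective, and Section III states the algorithm. The convergence theorem is proved in Section IV. Section V compares the proof with earlier ones.

## II. Smoother Model and MAP Objective

In (1), the functions $g_k:\mathbf R^n\to\mathbf R^n$ and $h_k:\mathbf R^n\to\mathbf R^{m(k)}$ are differentiable, and $g_1(x_0)$ is a given constant vector. The covariances of $w_k$ and $v_k$ are positive definite, and are the diagonal blocks of $Q$ and $R$, respectively. For $x=\operatorname{vec}(\{x_k\})\in\mathbf R^{Nn}$, the MAP objective is $K=\rho\circ F$, where

$$
\rho\begin{pmatrix}v\\ w\end{pmatrix}=\sqrt2\,\|R^{-1/2}v\|_1+\frac12 w^TQ^{-1}w,
\qquad
F(x)=\begin{pmatrix}\operatorname{vec}(\{z_k-h_k(x_k)\})\\ \operatorname{vec}(\{x_k-g_k(x_{k-1})\})\end{pmatrix}. \tag{2}
$$

The function $\rho$ is non-negative, convex, and locally Lipschitz. Writing $F^{(1)}$ for the derivative of $F$, define

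$$
\Delta(x;d)=\rho[F(x)+F^{(1)}(x)d]-K(x),\qquad \Delta^*(x)=\inf_d\Delta(x;d).
$$

Since $\rho\ge0$ and $\Delta(x;0)=0$, we have $-K(x)\le\Delta^*(x)\le0$.

We need two standard facts (see [5] and [6, Sec. 3]). For each fixed $x$,

$$
K(x+d)=K(x)+\Delta(x;d)+o(\|d\|), \tag{3}
$$

because $F(x+d)=F(x)+F^{(1)}(x)d+o(\|d\|)$ and $\rho$ is Lipschitz near $F(x)$. Also, $\Delta(x;\cdot)$ is convex and vanishes at zero, so $\Delta(x;td)\le t\Delta(x;d)$ for $t\in[0,1]$. Together these give $K(x+td)\le K(x)+t\Delta(x;d)+o(t)$. Hence, if $\beta\in(0,1)$ and $\Delta(x;d)<0$, then

$$
K(x+td)<K(x)+\beta t\,\Delta(x;d)\quad\text{for all sufficiently small }t>0. \tag{4}
$$

A point $x$ is *stationary* if $0\in\partial K(x)$, where $\partial K$ is the generalized subdifferential. By definition [12, Definition 8.3], $\partial K(x)$ contains every vector $u$ such that $K(x+d)\ge K(x)+u^Td+o(\|d\|)$.

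## III. The Gauss–Newton Algorithm

The following is [1, Algorithm 5.1].

*Algorithm 3.1 (Iterated ℓ₁-Laplace Kalman Smoother):*

1) (Initialize) Choose $x^0\in\mathbf R^{Nn}$, $\varepsilon\ge0$, and $\eta,\beta,\gamma\in(0,1)$. Let $\nu=0$.
2) (Gauss–Newton Step) Choose any $d^\nu$ for which $\Delta_\nu:=\Delta(x^\nu;d^\nu)\le\eta\Delta^*(x^\nu)$. Stop if $\Delta_\nu\ge-\varepsilon$.
3) (Line Search) Let $t_\nu$ be the largest $t\in\{1,\gamma,\gamma^2,\ldots\}$ such that $K(x^\nu+td^\nu)\le K(x^\nu)+\beta t\Delta_\nu$.
4) (Iterate) Let $x^{\nu+1}=x^\nu+t_\nu d^\nu$, increase $\nu$ by one, and return to Step 2.

*Remark 3.1 (The Steps Are Well Defined):* If $\Delta^*(x^\nu)=0$, then $d^\nu=0$ is admissible in Step 2. Otherwise $\eta\Delta^*(x^\nu)$ exceeds the infimum $\Delta^*(x^\nu)$, so an admissible direction exists. Step 3 is reached only when $\Delta_\nu<0$, and then $t_\nu$ exists by (4). In particular, $\Delta_\nu\le0$ for all $\nu$, and $K(x^\nu)$ is decreasing.

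## IV. Convergence of the Smoother

*Theorem 4.1:* Let $\rho$ and $F$ be as in Section II, and suppose that the restriction of $F^{(1)}$ to $L=\{x\mid K(x)\le K(x^0)\}$ is continuous. If Algorithm 3.1 is run with $\varepsilon=0$, then $\{x^\nu\}$ and $\{d^\nu\}$ are bounded, and one of the following holds:

(a) The algorithm stops at a stationary point.

(b) The sequence is infinite, $\Delta_\nu\to0$, and every cluster point of $\{x^\nu\}$ is stationary.

*Proof:* The set $L$ is closed, and $\Delta$ is continuous on $L\times\mathbf R^{Nn}$. Every pair $(x^\nu,d^\nu)$ therefore lies in the closed set

$$
Z=\{(x,d)\mid x\in L,\ \Delta(x;d)\le0\}.
$$

*1) The set $Z$ is compact.* For $(x,d)\in Z$, the value of $\rho$ is at most $K(x^0)$ at both $F(x)$ and $F(x)+F^{(1)}(x)d$. By (2), the $w$-components of these two vectors are bounded in norm by a constant $\alpha$. The first component and the difference of the two give

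$$
\|x_k-g_k(x_{k-1})\|\le\alpha,\qquad \|d_k-g_k^{(1)}(x_{k-1})d_{k-1}\|\le2\alpha,
$$

where the term $g_k^{(1)}(x_{k-1})d_{k-1}$ is absent for $k=1$. Since each $g_k$ is continuous, the first inequality bounds $x_1,\ldots,x_N$ in turn. Thus $L$ is compact, and $F^{(1)}$, which contains the blocks $-g_k^{(1)}$, is bounded on $L$. The second inequality now bounds $d_1,\ldots,d_N$ in turn.

*2) The values $\Delta_\nu$ tend to zero.* Fix $\delta>0$. The sets

$$
U_i=\{(x,d)\in Z\mid K(x+\gamma^id)<K(x)+\beta\gamma^i\Delta(x;d)\},\qquad i=0,1,2,\ldots
$$

are open relative to $Z$. By (4), they cover the compact set $\{(x,d)\in Z\mid\Delta(x;d)\le-\delta\}$, so some finite family $U_0,\ldots,U_j$ covers it. Whenever $\Delta_\nu\le-\delta$, one of the steps $1,\gamma,\ldots,\gamma^j$ therefore passes the test in Step 3. Hence $t_\nu\ge\gamma^j$ and

$$
K(x^{\nu+1})\le K(x^\nu)-\beta\gamma^j\delta. \tag{5}
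$$

Since $K(x^\nu)$ is non-negative and decreasing, (5) holds for only finitely many $\nu$. As $\delta$ was arbitrary, $\Delta_\nu\to0$ if the sequence is infinite.

*3) Terminal points and cluster points are stationary.* Let $\bar x\in L$ be such a point, and fix $d\in\mathbf R^{Nn}$. Step 2 gives $\Delta_\nu\le\eta\Delta(x^\nu;d)$. Use this at the final index, where $\Delta_\nu=0$, or take the limit along a subsequence converging to $\bar x$. In either case $\Delta(\bar x;d)\ge0$. By (3), $K(\bar x+d)\ge K(\bar x)+o(\|d\|)$, so $0\in\partial K(\bar x)$. ∎

The original theorem is a special case.

*Corollary 4.1 ([1, Theorem 5.1]):* Let $\rho$ and $F$ be as in Section II, and suppose that $F^{(1)}$ is uniformly continuous on the closed convex hull of $L$. If Algorithm 3.1 is run with $\varepsilon=0$, then at least one of the following holds:

(i) The algorithm stops at a stationary point.

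(ii) $\Delta_\nu\to0$ along every subsequence on which $d^\nu$ is bounded.

(iii) $\|d^\nu\|\to\infty$.

In addition, every cluster point of $\{x^\nu\}$ along a subsequence with bounded directions is stationary.

*Proof:* The hypothesis implies that of Theorem 4.1. Case (a) is (i), and case (b) gives (ii) and the last assertion. ∎

*Remark 4.1 (Unneeded Hypotheses):* Theorem 4.1 shows that (iii) never occurs. It also gives the conclusions of [1, Corollary 5.1] without the two additional assumptions made there, that $L$ is bounded and that $F^{(1)}$ is injective on $L$. If all $g_k$ and $h_k$ are continuously differentiable, the theorem applies to every starting point.

*Remark 4.2 (Multiplier Form of Stationarity):* In [1], stationarity is also written as $0\in\partial\rho[F(\bar x)]F^{(1)}(\bar x)$. The proof gives this form too. For a finite convex function $f$ and a matrix $A$, the subdifferential of $d\mapsto f(Ad)$ is $A^T\partial f(Ad)$ [11, Theorem 23.9]. Apply this with $f=\rho[F(\bar x)+\cdot\,]$ and $A=F^{(1)}(\bar x)$ at $d=0$, which minimizes $\Delta(\bar x;\cdot)$ by part 3.

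*Remark 4.3 (Positive Tolerance):* Suppose that the assumptions of Theorem 4.1 hold, but $\varepsilon>0$. Take $\delta=\varepsilon$ in part 2. Every iteration that reaches Step 3 then satisfies (5), so the algorithm stops after at most $K(x^0)/(\beta\gamma^j\varepsilon)$ line searches. The integer $j$ is not explicit, but it does not depend on the directions chosen in Step 2.

*Remark 4.4 (Huber Extension):* The proof uses only that $\rho$ is convex, locally Lipschitz, and bounded below by $\frac12w^TQ^{-1}w$. Finite convex functions are locally Lipschitz [11, Theorem 10.4]. Thus Theorem 4.1 remains valid when the ℓ₁ term in (2) is replaced by any finite non-negative convex function of $v$, such as the Huber penalty.

## V. Comparison With Earlier Proofs

The proof in [3, Theorem 5.1] argues by contradiction. It extracts a subsequence along which $t_\nu\to0$ and considers the rejected point $x^\nu+\gamma^{-1}t_\nu d^\nu$. That point may lie outside $L$, so the hypotheses are placed on the closed convex hull of $L$ enlarged by a ball. One integral estimate confines the image of the rejected point to a set on which $\rho$ has a Lipschitz constant. A second bounds the linearization error by the modulus of continuity of $F^{(1)}$. Stationarity is then obtained from [5, Theorem 3.6], and boundedness requires two further corollaries.

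In Section IV, the covering argument takes the place of the subsequence, the enlarged set, and both integral estimates. The expansion (3) is used at one point at a time, and it supplies both the cover and stationarity. Table I summarizes the differences.

**TABLE I. Ingredients of the Three Proofs**

| | [1] | [3] | This paper |
|---|---|---|---|
| Proof that $\Delta_\nu\to0$ | Cited from [5] | Contradiction at the last rejected step | Finite subcover |
| Hypothesis on $F^{(1)}$ | Uniformly continuous on $\overline{\mathrm{co}}\,L$ | Bounded and uniformly continuous on an enlargement of $\overline{\mathrm{co}}\,L$ | Continuous on $L$ |
| Linearization error | Handled in [5] | Two integral estimates | Definition of the derivative |
| Bounded directions | Separate corollary with a kernel condition | Separate corollary with a nondegeneracy condition | State recursion |

The results of [3] and [5] apply to wider classes of problems than (2), and we do not reprove them in that generality. The estimates in [6] use a Lipschitz derivative to obtain explicit bounds on the step size, which a finite subcover does not provide.

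## VI. Conclusion

Convergence of the iterated ℓ₁-Laplace smoother follows from the state recursion, a pointwise first-order expansion, and a finite subcover. The argument requires differentiable model functions whose derivatives are continuous on the initial level set. Under this assumption it proves the theorem and corollary of [1] together and rules out unbounded search directions. As in [1], the conclusion is stationarity of cluster points. Convergence of the whole sequence and global optimality are not asserted.
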